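# The Price of Privately Releasing a Posterior, Model by Model

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

One draw from a Bayesian posterior is often differentially private at no cost. Publishing the posterior itself is harder, and the achievable accuracy has been understood only for special families. We determine the optimal Hellinger error of this task for every prior and every i.i.d. model with positive likelihoods on a finite universe. The bounds match up to polylogarithmic factors and a factor of two in the privacy parameters. They do not depend on the size of the universe or of the parameter space, and they assume no conjugacy, smoothness, convexity or boundedness.

The optimal error is the sum of two terms. The first is the error of producing one private draw. The second is an explicit geometric quantity, the distance from the bulk of the posterior to an exponential family with a bounded statistic and small natural parameters. That family may depend on the confidential data, and we give a mechanism that discovers it privately. As an application, we find a sharp phase transition for releasing the posterior in variable selection. Sampling is free, and the Hellinger sensitivity vanishes, on both sides of the transition.

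## KEYWORDS

Differential privacy, Bayesian inference, Hellinger distance, exponential families, factorization norms

## 1 INTRODUCTION

An analyst who has computed a posterior from confidential records would like to publish the whole distribution. Others can then integrate against it, sample from it repeatedly, or use it as their next prior. The manuscript [1] argues that such a release should be judged by a distance between distributions. It proposes an exponential mechanism calibrated to the smooth sensitivity [22] of the Hellinger distance, and asks whether this can do better than perturbing the numbers that parametrize the posterior. Its experiments cover the Beta-binomial and Dirichlet-multinomial models.

Behind that comparison is a general question. **Which posteriors can be released privately, and what property of the model determines the error?** A general model has no short list of numbers to perturb, and Hellinger sensitivity turns out not to determine the answer. We show that accurate release is possible exactly when one private draw is possible and the model is nearly an exponential family on the region where the posterior lives.

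**Main contributions.**

- We define a quantity $\Gamma_\varepsilon$, the *exponential-family defect* of a model. Every private release has squared Hellinger error at least a constant times $\Gamma_\varepsilon$, up to an additive $O(n\delta)$.
- We give one mechanism that attains, in every model, the sum of $\Gamma_\varepsilon$ and the error of one private draw, up to polylogarithmic factors. Together the two bounds determine the gap between sampling a posterior and releasing it (Theorem 3.2).
- We locate the exact threshold for releasing the posterior over one relevant variable among $n^K$, for every $K$ (Corollary 7.2).

**Related Work.**

The privacy of individual posterior draws was established by Dimitrakakis et al. [9] and Wang et al. [24]. Zhou and Liu [26] give a recent general treatment. We use one such draw as a subroutine.

Full posteriors have been released by perturbing sufficient statistics, in Zhang et al. [25] and Foulds et al. [12]. Inference from such releases is studied by Bernstein and Sheldon [6] and Awan et al. [2]. The closest recent work is that of Chen et al. [7], who obtain high-dimensional guarantees for the posterior mean in Gaussian mean estimation and linear regression. We know of no earlier upper and lower bounds that match for each model separately.

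Factorization norms govern the error of linear queries for a given workload on large datasets (Edmonds et al. [10]) and for unbiased mechanisms (Nikolov and Tang [19]). Online versions appear in [20, 21]. Our $\Gamma_\varepsilon$ is a truncated, approximate norm of this kind, and our lower bound borrows from [10, 19] the idea of reading a factorization off a mechanism. The difference is that our workload is the posterior, which is itself confidential.

Several other tools are borrowed:

- lazy updates of a public predictor [13, 14];
- charging privacy only for updates [8, 16], and per-record accounting [11];
- the generalization property of privacy [4];
- the optimality condition for log-optimal portfolios [5];
- ridge approximation from sampled vectors [3];
- the pinning argument [18].

## 2 PRELIMINARIES

**Bayesian Inference.** Records lie in a finite set $\mathcal X$. A *model* consists of a prior $\pi$ on a standard Borel space $\Theta$ and a measurable family of strictly positive probability vectors $p_\theta$ on $\mathcal X$. The posterior given $x\in\mathcal X^n$ is
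$$\Pi_x(d\theta)\propto\prod_{i=1}^n p_\theta(x_i)\,\pi(d\theta).$$
Unless stated otherwise, expectations are over $\theta_0\sim\pi$ and $X\sim p_{\theta_0}^n$. Given $X$, the parameter $\theta_0$ has law $\Pi_X$.

We write $Pf$ for the mean of $f$ under $P$, and $a\wedge b$ for the minimum. The function $\chi$ clips a real number to $[-1,1]$. The symbol $\lesssim$ hides an absolute constant. Minimizers are always chosen measurably.

**Hellinger Distance.** Let $\mathcal H^2(\mu,\nu)=\frac12\int(\sqrt{d\mu}-\sqrt{d\nu})^2$. It is jointly convex, and it is bounded by both the total variation distance and the Kullback–Leibler divergence.

**Lemma 2.1.** *(a) If $0\le g\le1$, then $\int g\,d\mu\le2\int g\,d\nu+4\mathcal H^2(\mu,\nu)$.*

*(b) Let $\mu,\nu$ have densities proportional to $w_1,w_2$, and let $D=\log(w_1/w_2)\in[-\infty,\infty]$. Then*
$$\mathcal H^2(\mu,\nu)\lesssim\int(1\wedge D^2)\,d(\mu+\nu).$$
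*If $w_1,w_2$ are the densities themselves, the reverse inequality also holds.*

*Proof.* Part (a) follows from $d\mu\le2\,d\nu+2(\sqrt{d\mu}-\sqrt{d\nu})^2$.

For (b), call the integral $I$. We may assume $I\le1/2$. Conditioning $\mu$ and $\nu$ on $E=\{|D|\le1\}$ moves each by at most $I$ in $\mathcal H^2$. The square root of the density ratio of the conditioned measures is $e^{D/2}/\|e^{D/2}\|$, with the norm taken in $L^2(\nu(\cdot|E))$. Its distance from $1$ is at most $2\|e^{D/2}-1\|\lesssim\sqrt I$. The reverse inequality follows from $(\sqrt{w_1}-\sqrt{w_2})^2=\max(w_1,w_2)(1-e^{-|D|/2})^2$. □

**Differential Privacy.**

**Definition 2.2.** A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-*differentially private* (DP) if $\Pr[\mathcal M(x)\in E]\le e^\varepsilon\Pr[\mathcal M(x')\in E]+\delta$ for all events $E$ and all $x,x'$ that differ in one record.

Throughout, $0<\varepsilon\le1$ and $0<\delta<1$.

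**Lemma 2.3.** *Let $T$ be the output of an $(\varepsilon,\delta)$-DP mechanism on $X\sim P^n$. Write the law of $X_i$ given $(T,X_{-i})$ as $P(y)\Lambda(y)$, and let $\bar\Lambda$ be $\Lambda$ clipped to $[e^{-\varepsilon},e^\varepsilon]$. Then $\mathbb E\,P|\Lambda-\bar\Lambda|\le2\delta$. Hence, if $F:\mathcal X\to[-b,b]$ is determined by $(T,X_{-i})$,*
$$|\mathbb EF(X_i)-\mathbb E\,PF|\le2\varepsilon\,\mathbb E\,P|F|+2\delta b.$$

*Proof.* Fix $X_{-i}$. Let $k_y$ be the density of $T$ when $X_i=y$, and let $k=\sum_yP(y)k_y$, so that $\Lambda(y)=k_y/k$. Privacy gives $\int(k_y-e^\varepsilon k)_+\le\delta$ and $\int(e^{-\varepsilon}k-k_y)_+\le\delta$. This is the first claim. The second follows because $|\bar\Lambda-1|\le2\varepsilon$. □

**Concentration.** The next lemma is a dimension-free matrix Chernoff bound, proved by the method of [15, 23].

**Lemma 2.4.** *Let $Y_1,\dots,Y_m$ be adapted positive semidefinite matrices with trace at most $b$. Let $Y=\sum_tY_t$ and $V=\sum_t\mathbb E_{t-1}Y_t$. For $L\ge2$, each of*
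$$V\preceq2Y+2bL\,I,\qquad Y\preceq2V+bL\,I$$
*fails with probability at most $2me^{-L}$.*

*Proof.* Take $b=1$. Then $\log\mathbb E_{t-1}e^{-Y_t}\preceq-\frac12\mathbb E_{t-1}Y_t$ and $\log\mathbb E_{t-1}e^{Y_t}\preceq2\mathbb E_{t-1}Y_t$. Lieb's theorem [17] states that $A\mapsto\operatorname{tr}\exp(H+\log A)$ is concave on positive definite matrices, for each symmetric $H$. Applying it step by step gives $\mathbb E\operatorname{tr}e^W\le\operatorname{tr}I$, both for $W=V/2-Y$ and for $W=Y-2V$. In either case
$$\mathbb E\operatorname{tr}(e^W-I-W)\le-\mathbb E\operatorname{tr}W\le m.$$
The function $e^z-1-z$ is nonnegative, and it is at least $e^L/2$ for $z\ge L$. Markov's inequality finishes the proof. □

## 3 TECHNICAL PROBLEM STATEMENT AND MOTIVATIONS

A *release* $\mathcal M$ outputs a distribution on $\Theta$. A *sampler* $Q$ outputs one point of $\Theta$, with law $Q_x$ on input $x$. Their optimal errors are
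$$R_{\varepsilon,\delta}=\inf_{\mathcal M}\mathbb E\,\mathcal H^2(\Pi_X,\mathcal M(X)),\qquad S_{\varepsilon,\delta}=\inf_Q\mathbb E\,\mathcal H^2(\Pi_X,Q_X),$$
where both infima range over $(\varepsilon,\delta)$-DP mechanisms. Privacy is required on all datasets, and accuracy is averaged under the model.

Drawing from a release gives a sampler, so $S_{\varepsilon,\delta}\le R_{\varepsilon,\delta}$ by convexity. If $|\log(p_\theta(y)/p_{\theta'}(y))|\le\varepsilon/2$ for all $\theta,\theta',y$, exact sampling is private and $S_{\varepsilon,\delta}=0$, as in [9, 24]. We want to know what releasing costs beyond sampling.

Given $\theta_0$, put $P=p_{\theta_0}$ and $f_\theta=\log(p_\theta/P)$. For $s:\mathcal X\to\mathbb R$ let
$$\|s\|_P^2=nPs^2,\qquad [s]^2=nP(1\wedge s^2).$$
A *statistic* is a map $v$ from $\mathcal X$ to the unit ball of a real Hilbert space. Only its Gram matrix matters, so the space can always be taken finite-dimensional.

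**Definition 3.1.** The *cost* of $\theta$ under a statistic $v$ is
$$\kappa_v(\theta)=\inf\big\{|u|^2+[s]^2:\ f_\theta(y)=a+\varepsilon\langle u,v(y)\rangle+s(y)\text{ for all }y\big\},$$
where the infimum is over constants $a$, vectors $u$ and functions $s$. The *exponential-family defect* of the model is
$$\Gamma_\varepsilon=\mathbb E\,\inf_v\int\big(1\wedge\kappa_v(\theta)\big)\,\Pi_X(d\theta).$$

The term $\varepsilon\langle u,v\rangle$ describes an exponential family with sufficient statistic $v$. Adding Gaussian noise of scale $1/\varepsilon$ to $\sum_iv(X_i)$ perturbs its log-likelihood by a variable of variance $|u|^2$. The remainder $s$ is charged by how much it fluctuates over $n$ independent records. The infimum lies inside the expectation, so $v$ may depend on the data.

**Theorem 3.2.** *For every model and all $n,\varepsilon,\delta$:*

*(a)* $\quad S_{\varepsilon,\delta}+\Gamma_\varepsilon\ \lesssim\ R_{\varepsilon,\delta}+n\delta.$

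*(b)* $\quad R_{2\varepsilon,2\delta}\ \lesssim\ \log^{29}\!\big(\tfrac{2n}{\varepsilon\delta}\big)\,\big(S_{\varepsilon,\delta}+\Gamma_\varepsilon+n\delta\big).$

The theorem is information-theoretic. The mechanism is not claimed to be efficient, and we have not optimized the power of the logarithm. Three consequences are immediate.

- **A statistic worth perturbing always exists.** If any private mechanism is accurate, however it is calibrated, then by (a) the bulk of the posterior is close to an exponential family whose statistic tolerates the noise. For Dirichlet-multinomial models, $v(y)=e_y$ is the histogram perturbed by the baselines of [1].
- **The extra cost of releasing grows at most quadratically in $1/\varepsilon$.** Indeed $\Gamma_{\varepsilon/k}\le k^2\Gamma_\varepsilon$ for $k\ge1$, and $\Gamma_\varepsilon$ does not involve $\delta$.
- **Only local dimension matters.** Suppose that posterior mass $1-\eta$ lies on parameters whose $f_\theta$ are bounded by $b$ and span a space of dimension $d$. John's ellipsoid theorem bounds the inner infimum by $\eta+db^2/\varepsilon^2$. The span may be any data-dependent subspace, and (b) charges nothing for the number of possible subspaces.

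## 4 MECHANISM PROPOSITION

Let $L=\lceil C_0\log(2n/(\varepsilon\delta))\rceil$ for a large absolute constant $C_0$, and set
$$\zeta=L^{-5},\qquad\lambda=L\zeta^2=L^{-9},\qquad\tau=L^2,\qquad\alpha=2L^3.$$
In bounds stated in terms of $L$, hidden constants do not depend on $C_0$. So $L$ may be assumed larger than any of them.

A quantity is *negligible*, written $\mathrm{negl}$, if it is at most $(2nL/(\varepsilon\delta))^{O(1)}2^{-L}$. For large $C_0$, every negligible quantity below is at most $\delta$.

### 4.1 Baseline Mechanisms

Two simple approaches motivate the construction.

*4.1.1 A noisy statistic.* If a good $v$ were public, we could release $\sum_iv(x_i)$ with Gaussian noise. But $v$ depends on the posterior.

*4.1.2 Repeated sampling.* Many posterior draws would reveal a good $v$. But each draw spends privacy again on the same sensitive directions.

Our mechanism alternates between the two. It learns a statistic from $m$ draws and releases that statistic once. Later draws consult the data only for what the statistic leaves unexplained. They are therefore cheaper, and we can afford twice as many.

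### 4.2 $\mathcal M_\Gamma$: Alternating Sampling and Factorization

*4.2.1 Anchor and clipping.* Draw an *anchor* $\theta_0$ with an $(\varepsilon,\delta)$-DP sampler $Q$ whose error is at most $S_{\varepsilon,\delta}+n\delta$. From now on $P=p_{\theta_0}$ and the functions $f_\theta$ are public.

For each $\theta$, write $f_\theta=a_\theta+g_\theta+d_\theta$, with $a_\theta$ constant, so as to minimize
$$c_\theta=\|g_\theta\|_\infty^2/\varepsilon^2+[d_\theta]^2.$$
Note that $c_\theta\le\kappa_v(\theta)$ for every $v$. Let $A_1=\{\theta:c_\theta\le\zeta^2\}$ and $\bar d_\theta=d_\theta\mathbf 1\{|d_\theta|\le1\}$. Define a public finite measure $\tilde\pi$ and the *clipped posterior* $\nu_x$ by
$$\tilde\pi(d\theta)=\mathbf 1_{A_1}e^{na_\theta+nP\bar d_\theta}\pi(d\theta),\qquad\nu_x(d\theta)\propto e^{\sum_ig_\theta(x_i)}\tilde\pi(d\theta).$$
Finally, let
$$\ell_v(\theta)=\min\{|u|^2+\|s\|_P^2:\ g_\theta=\varepsilon\langle u,v\rangle+s\}.$$

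*4.2.2 Plans.* A *splitting* of $\theta$ over $v$ is an identity
$$g_\theta=\varepsilon\langle u,v\rangle+r+s.\tag{1}$$
Its *size* is $q=|u|^2+\|s\|_P^2+(\|r\|_\infty^2+\|s\|_\infty^2)/\varepsilon^2$. The first part of (1) will be answered with noise. The second will be protected by the randomness of sampling. The third will be replaced by a public prediction unless that prediction is wrong.

A *plan* consists of:

- a set $A\subseteq A_1$, a statistic $v$, and a *discarded set* $B\subseteq\mathcal X$;
- for each $\theta\in A$, a triple $(u_\theta,r_\theta,s_\theta)$ of size $q_\theta\le\lambda$ that satisfies (1) outside $B$.

The initial plan has $A=A_1$, $B=\emptyset$ and $r_\theta=g_\theta$, with everything else zero.

The procedure LEARN takes $A$ and batches $0,1,\dots,L$, each containing $m$ points of $A$. It does not look at the data.

1. Choose $\hat v$ to minimize $\sum_{\theta\in\text{batch }0}\log(1+\ell_v(\theta))$.
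2. Set $B_1=\mathcal X$. For $l=1,\dots,L$, let $\mu_l=P(\cdot|B_l)$, or $\mu_l=0$ if $B_l$ is empty, and do the following.
   - For each $\beta\in\{1,\frac12,\dots,2^{-L}\}$ and $\theta\in A$, take the splitting over $\hat v$ that minimizes
   $$\Phi_l^\beta(\theta)=q+\frac{\beta m}{\lambda\varepsilon^2}\,\mu_l(r^2).$$
   Say that $\theta$ *passes* if $\Phi_l^\beta(\theta)\le\zeta^2$. Let $r^\beta_\theta$ be its $r$ if it passes, and $0$ otherwise.
   - Let $\beta_l$ be the smallest $\beta$ with $\sum_{\theta\in\text{batch }l}\mu_l((r_\theta^\beta)^2)\le L\lambda\varepsilon^2$. The value $\beta=1$ always qualifies.
   - Set $B_{l+1}=\{y\in B_l:\sum_{\theta\in\text{batch }l}r_\theta^{\beta_l}(y)^2>2L\lambda\varepsilon^2\}$.
3. Let $A'$ be the set of $\theta\in A$ that pass at every $(l,\beta_l)$. On $B_l\setminus B_{l+1}$, use the functions $r,s$ found at $(l,\beta_l)$, and place $\hat v$ in the $l$-th of $L$ orthogonal blocks. Concatenate the $L$ vectors $u$. Discard $B_{L+1}$, setting $v,r,s$ to zero there.

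The resulting size is at most the sum of the $L$ sizes, hence at most $\lambda$, so this is a plan. Markov's inequality gives $P(B_{l+1})\le P(B_l)/2$. The discarded set therefore has $P$-measure at most $2^{-L}$.

*4.2.3 Rounds.* For $D\in\mathbb R$, define the law of a *flag* $\sigma\in\{-1,0,1\}$ and a soft threshold $\varphi$ by
$$\rho(\sigma|D)\propto e^{(\sigma D-\alpha|\sigma|)/\tau},\qquad\varphi(D)=\int_0^D\big(1-\rho(0|t)\big)\,dt.$$
Since $\rho(0|t)\le1\wedge e^{(\alpha-|t|)/\tau}$, we have $|\varphi(D)-D|\le2\alpha$.

The public state contains predictors $h_1,\dots,h_L:\mathcal X\to\mathbb R$, initially zero. Each $y\in\mathcal X$ has a *tier* in $\{1,\dots,L+1\}$, initially $1$, and is initially *active*. For $k\le L$, let $s_{\theta,k}$ be $s_\theta/\sqrt{q_\theta}$ restricted to the current tier $k$, with $0/0=0$. Then $\|s_{\theta,k}\|_P\le1$ and $\|s_{\theta,k}\|_\infty\le\varepsilon$. The prediction and its error are
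$$M_k(\theta)=nP\big(s_{\theta,k}(1+h_k)\big),\qquad D_k(\theta)=\sum_is_{\theta,k}(x_i)-M_k(\theta).$$

Given a plan and a public vector $z$, a *round* has three steps.

1. Draw $\theta$ from the law proportional to $\mathbf 1_Ae^{\psi}\tilde\pi$, where
$$\psi(\theta)=\langle u_\theta,z\rangle+\sum_{i:\,x_i\text{ active}}r_\theta(x_i)+\sqrt{q_\theta}\sum_{k=1}^L\big(M_k(\theta)+\varphi(D_k(\theta))\big).$$
2. Draw independent flags $\sigma_k\sim\rho(\cdot|D_k(\theta))$. Publish $\theta$ and the flags.
3. Add $\frac\alpha2\sigma_ks_{\theta,k}$ to $h_k$. Make $y$ inactive once the sum of $r_\theta(y)^2$ over all rounds so far reaches $\varepsilon^2L^{-3}$. Move $y$ from tier $k$ to tier $k+1$ once the sum of $\sigma_k^2s_{\theta,k}(y)^2$ over all rounds so far reaches $\varepsilon^2$.

**Definition 4.1.** The mechanism $\mathcal M_\Gamma$ draws the anchor and starts from the initial plan. It runs stages with $m=1,2,4,\dots$, ending with the first $m\ge n/\delta$. In each stage it:

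1. publishes $z=\varepsilon\sum_iv(x_i)+\xi$, where $\xi\sim N(0,L^4I)$;
2. runs $(L+1)m$ rounds;
3. passes the drawn parameters, in order, to LEARN to obtain the next plan.

Predictors, tiers and activity persist across stages. If ever $\tilde\pi(A)=0$, the state is frozen and all remaining rounds draw from the prior.

Finally the mechanism picks a uniformly random round of the last stage. It outputs the conditional law of that round's parameter given the preceding transcript, computed under the hypothesis $X\sim P^n$.

There are at most $L$ stages and $O(Ln/\delta)$ rounds. The output is a function of the anchor, the transcript and the chosen round.

## 5 PRIVACY PROOF

We show that each round's privacy loss is controlled by a charge, and that the charges have a bounded sum. Fix the anchor and datasets $x,x'$ that differ in one record, with values $y_1$ and $y_2$. The *charge* of a round is
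$$b=\sum_{y\in\{y_1,y_2\}}\Big(r_\theta(y)^2\,\mathbf 1\{y\text{ active}\}+\tau^{-2}\sum_k\sigma_k^2s_{\theta,k}(y)^2\Big).$$
Each charge is at most $4\varepsilon^2/\tau^2$. By step 3 of a round, the charges along any transcript sum to at most
$$2\big(2\varepsilon^2L^{-3}+2L\varepsilon^2\tau^{-2}\big)=8\varepsilon^2L^{-3}.\tag{2}$$

### 5.1 Charging Property of $\mathcal M_\Gamma$

**Lemma 5.1.** *Let $t=2L/\varepsilon$. Fix the transcript before a round, and let $\mathcal L$ be the log-likelihood ratio of the round's output under $x$ and $x'$. There is an absolute constant $K$ such that $\mathbb E_x\exp(t\mathcal L-Kt^2b)\le1$.*

*Proof.* The output has density proportional to $\exp\big(\psi(\theta)+\sum_k\log\rho(\sigma_k|D_k(\theta))\big)$. Let $\Delta$ be this exponent under $x$ minus the exponent under $x'$.

Note that $\varphi'(D)$ is the probability of a nonzero flag. Differentiation gives
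$$|\partial_D\log\rho(\sigma|D)|\le\frac{|\sigma|+\varphi'(D)}\tau,\qquad|\partial_D\log\varphi'(D)|\le\frac2\tau.$$
Passing from $x$ to $x'$ moves $D_k$ by at most $|s_{\theta,k}(y_1)|+|s_{\theta,k}(y_2)|\le2$. Along this move $\varphi'$ changes by a factor of at most $2$. Since $\sqrt{q_\theta}\le1/\tau$,
$$|\Delta|\le\sum_{y\in\{y_1,y_2\}}\Big(|r_\theta(y)|\mathbf 1\{y\text{ active}\}+\frac1\tau\sum_k|s_{\theta,k}(y)|\big(|\sigma_k|+4\varphi'(D_k)\big)\Big).$$
For each $y$ at most one $k$ contributes, so $|\Delta|\le12\varepsilon/\tau$. Also $\varphi'(D_k)^2\le\varphi'(D_k)=\mathbb E_x[\sigma_k^2|\theta]$. Hence $\mathbb E_x\Delta^2\le C\,\mathbb E_xb$ for an absolute constant $C$. Put $K=6C$.

Using $e^w\le1+w+w^2$ for $|w|\le1$,
$$\mathcal L=\Delta+\log\mathbb E_xe^{-\Delta}\le\Delta-\mathbb E_x\Delta+\mathbb E_x\Delta^2.$$
Let $W=t(\Delta-\mathbb E_x\Delta)-Kt^2b$. For large $L$ we have $|W|\le1$ and $Kt^2b\le1/4$. Therefore
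$$\log\mathbb E_xe^W\le\mathbb E_xW+\mathbb E_xW^2\le2t^2\mathbb E_x\Delta^2-\tfrac12Kt^2\mathbb E_xb.$$
Since $t\ge1$, the right side remains nonpositive after adding $t\,\mathbb E_x\Delta^2$. □

### 5.2 $(2\varepsilon,2\delta)$-Differential Privacy

**Lemma 5.2.** *For each anchor, the transcript is $(\varepsilon,e^{-L})$-DP, and its laws on neighboring datasets have Kullback–Leibler divergence at most $1$. Hence $\mathcal M_\Gamma$ is $(2\varepsilon,2\delta)$-DP.*

*Proof.* Each Gaussian release has sensitivity $2\varepsilon$. Its loss satisfies
$$\log\mathbb E_xe^{t\mathcal L}\le2t(t+1)\varepsilon^2L^{-4}\le16L^{-2}.$$
Iterate this bound and Lemma 5.1 along the transcript, and use (2). The total loss satisfies
$$\mathbb E_xe^{t\mathcal L_{\rm tot}}\le e^{(32K+16)/L}\le e.$$
Markov's inequality gives $\Pr_x[\mathcal L_{\rm tot}>\varepsilon]\le e^{1-2L}\le e^{-L}$. Jensen's inequality gives $\mathbb E_x\mathcal L_{\rm tot}\le1/t\le1$. Composing with the anchor proves the last claim. □

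## 6 ACCURACY ANALYSIS

Until the last step of Section 6.4, we analyze the mechanism with the true parameter as its anchor. Thus $X\sim P^n$ given $\theta_0$. Put
$$\Xi=\zeta^{-2}\Gamma_\varepsilon+S_{\varepsilon,\delta}+n\delta.$$
Since $c_\theta\le\kappa_v(\theta)$, we have $\mathbb E\int(1\wedge c_\theta)\,d\Pi_X\le\Gamma_\varepsilon$, and so $\mathbb E\,\Pi_X(A_1^c)\le\Xi$. In particular, anchors with $\pi(A_1)=0$ have probability at most $\Xi$. We charge them error $1$ and restrict the expectations in Sections 6.1–6.4 to the other anchors.

### 6.1 Accuracy Bound for Clipping

For a distribution $\nu$ on $A_1$, let
$$\gamma(\nu)=\min_v\int1\wedge\big(\ell_v(\theta)+c_\theta\big)\,d\nu.$$

**Lemma 6.1.** $\mathbb E\,\mathcal H^2(\Pi_X,\nu_X)\lesssim\Xi$ *and* $\mathbb E\,\gamma(\nu_X)\lesssim\Xi$.

*Proof.* Move $(t\wedge|d_\theta|)\operatorname{sign}d_\theta$ from $d_\theta$ to $g_\theta$, and let $t\downarrow0$. Minimality of $c_\theta$ gives $nP|\bar d_\theta|\le\|g_\theta\|_\infty/\varepsilon^2$. So for $\tilde d_\theta=\bar d_\theta-P\bar d_\theta$,
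$$\varepsilon nP|\tilde d_\theta|\le2\sqrt{c_\theta},\qquad\|\tilde d_\theta\|_P^2\le c_\theta,\qquad nP(|d_\theta|>1)\le c_\theta.\tag{3}$$

The log-ratio of the unnormalized densities of $\Pi_X$ and $\nu_X$ is $D_\theta=\sum_id_\theta(X_i)-nP\bar d_\theta$ on $A_1$, and $\infty$ elsewhere. We claim that if $\theta$ is drawn by any $(\varepsilon,\delta)$-DP mechanism, which may depend on $\theta_0$, then
$$\mathbb E\,\mathbf 1_{A_1}(1\wedge D_\theta^2)\lesssim\mathbb E\,\mathbf 1_{A_1}c_\theta+n\delta.\tag{4}$$

To prove this, set $d_\theta$ and $c_\theta$ to zero off $A_1$. By Lemma 2.3 and (3), both $\Pr[\exists i:|d_\theta(X_i)|>1]$ and $\mathbb E\sum_i\tilde d_\theta(X_i)^2$ are $O(\mathbb Ec_\theta+n\delta)$. Outside the first event, $D_\theta$ equals $U=\sum_i\tilde d_\theta(X_i)$ on $A_1$.

Let $U_i=U-\tilde d_\theta(X_i)$. Apply Lemma 2.3 to the functions $\tilde d_\theta(\cdot)\chi(U_i)$, which have $P$-mean zero:
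$$\begin{aligned}\mathbb E\chi(U)^2\le\mathbb E\,U\chi(U)&\le\sum_i\mathbb E\,\tilde d_\theta(X_i)\chi(U_i)+\sum_i\mathbb E\,\tilde d_\theta(X_i)^2\\&\le\frac4n\sum_i\mathbb E\sqrt{c_\theta}\,\big(|\chi(U)|+|\tilde d_\theta(X_i)|\big)+O(\mathbb Ec_\theta+n\delta)\\&\le\tfrac12\mathbb E\chi(U)^2+O(\mathbb Ec_\theta+n\delta).\end{aligned}$$
This proves (4).

First apply (4) to the sampler $Q$. Transfer both sides from $Q_X$ to $\Pi_X$ with Lemma 2.1(a), and add the mass of $A_1^c$. This gives $\mathbb E\int(1\wedge D_\theta^2)\,d\Pi_X\lesssim\Xi$.

Next apply (4) to a draw from $\nu_X$, which is $(4\varepsilon\zeta,0)$-DP. Lemma 2.1(a), applied to $1\wedge(c_\theta/\zeta^2)$, gives
$$\mathbb E\int(1\wedge D_\theta^2)\,d\nu_X\lesssim\Gamma_\varepsilon+\zeta^2\,\mathbb E\,\mathcal H^2(\Pi_X,\nu_X)+n\delta.$$
Combine the two bounds with Lemma 2.1(b). The term with $\zeta^2$ is absorbed into the left side, and the first statement follows.

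For the second statement, suppose $f_\theta=a+\varepsilon\langle u,v\rangle+s$ with $|u|^2+[s]^2\le\eta^2$ and $\eta\le1/6$. Then $c_\theta\le\eta^2$. The function $s-d_\theta$ equals $g_\theta-\varepsilon\langle u,v\rangle$ up to a constant, so its oscillation is at most $4\eta$. Also $[s-d_\theta]\le2\eta$, so its absolute value is at most $2\eta$ somewhere. Thus $|s-d_\theta|\le1$ everywhere and $\|s-d_\theta\|_P\le2\eta$.

Centering this function gives $g_\theta=a'+\varepsilon\langle u,v\rangle+s'$, with $Ps'=0$, $\|s'\|_P\le2\eta$ and $|a'|\le2\varepsilon\eta$. The statistic $v'=(v,1)/\sqrt2$ absorbs the constant. Hence $1\wedge(\ell_{v'}(\theta)+c_\theta)\lesssim1\wedge\kappa_v(\theta)$ for all $\theta$. Integrate against $\Pi_X$, and transfer to $\nu_X$ with Lemma 2.1(a). □

### 6.2 Accuracy Bound for LEARN

**Lemma 6.2.** *Let $\nu$ be a distribution on $A$. Suppose each input to LEARN has conditional law, given the past, between $e^{-2}\nu$ and $e^2\nu$. Then the new plan satisfies:*

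*(a)* $\ \mathbb E\big[\nu(A\setminus A')+\int_{A'}q_\theta\,d\nu\big]\lesssim L^{11}\gamma(\nu)+\mathrm{negl}$.

*(b) For each fixed $y$, except with negligible probability, $\int_{A'}r_\theta(y)^2\,d\nu\lesssim L\lambda\varepsilon^2/m$.*

*Proof.* Let $v^*$ attain $\gamma=\gamma(\nu)$, and let $G=\{\theta:\ell_{v^*}(\theta)+c_\theta\le\zeta^2\}$. Then $\zeta^2\nu(G^c)\le\gamma$. Let $\theta_1,\dots,\theta_m$ be batch $0$, and put $\hat\gamma=\frac1m\sum_t1\wedge\ell_{v^*}(\theta_t)$. Then $\mathbb E\hat\gamma\le e^2\gamma$.

*Step 1: $\hat v$ fits the sampled points of $G$.* If $K_v$ is the Gram matrix of $v$, then $\ell_v(\theta)=g_\theta^\top N_v^{-1}g_\theta$, where $N_v=\varepsilon^2K_v+\operatorname{diag}(1/(nP(y)))$. Consequently
$$\frac1{1+\ell_v(\theta)}=\min_{w\in\mathbb R^{\mathcal X}}\big\{(1-w^\top g_\theta)^2+w^\top N_vw\big\}$$
is concave in $K_v$. Gram matrices of statistics form a compact convex set. Move from $K_{\hat v}$ toward $K_{v^*}$. Concavity and the optimality of $\hat v$ give
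$$\sum_t\frac{1+\ell_{\hat v}(\theta_t)}{1+\ell_{v^*}(\theta_t)}\le m.$$
Subtracting $\sum_t(1+\ell_{v^*}(\theta_t))^{-1}$ from both sides yields
$$\sum_{t:\,\theta_t\in G}\ell_{\hat v}(\theta_t)\le2m\hat\gamma.\tag{5}$$

*Step 2: the fit extends to $G$.* For $\theta\in G$, let $w_\theta=(u,s)$ attain $\ell_{v^*}(\theta)$. Regard it as a vector with squared norm $|u|^2+\|s\|_P^2\le\zeta^2$. Put $w_\theta=0$ off $G$. Let $W$ be the matrix with columns $w_{\theta_t}$, and let $Y=WW^\top$. By Lemma 2.4, except with negligible probability,
$$\int w_\theta w_\theta^\top d\nu\preceq\frac{2e^2}m(Y+\lambda I).$$
Work on this event. Define
$$b_\theta=W^\top(Y+\lambda I)^{-1}w_\theta,\qquad w^\perp_\theta=w_\theta-Wb_\theta=\lambda(Y+\lambda I)^{-1}w_\theta.$$
Then $|w_\theta^\perp|\le|w_\theta|$, the coordinate $b_{\theta,t}$ vanishes when $\theta_t\notin G$, and
$$\int b_\theta b_\theta^\top d\nu\preceq\frac{2e^2}mI,\qquad\int w_\theta^\perp w_\theta^{\perp\top}d\nu\preceq\frac{2e^2\lambda}mI.\tag{6}$$

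Write $w_\theta^\perp=(u^\perp,s^\perp)$, and let $(\hat u_t,\hat s_t)$ attain $\ell_{\hat v}(\theta_t)$. By linearity,
$$g_\theta=\sum_tb_{\theta,t}\,g_{\theta_t}+\varepsilon\langle u^\perp,v^*\rangle+s^\perp\qquad(\theta\in G).$$
So each $\theta\in G$ has a splitting over $\hat v$ with
$$u=\sum_tb_{\theta,t}\hat u_t,\qquad r=\varepsilon\langle u^\perp,v^*\rangle,\qquad s=\sum_tb_{\theta,t}\hat s_t+s^\perp.$$
Here $\|r\|_\infty\le\varepsilon|w_\theta|$, and (1) gives $\|s\|_\infty\le\varepsilon(\sqrt{c_\theta}+|u|+|w_\theta|)$. By (5) and (6), these splittings satisfy
$$\int_Gq\,d\nu\lesssim\gamma+\hat\gamma,\qquad\int_Gr(y)^2d\nu\lesssim\lambda\varepsilon^2/m\quad\text{for every }y.$$
LEARN does not know them, but its minimizers do at least as well. Therefore, for all $l$ and $\beta$,
$$\int(\Phi_l^\beta\wedge\zeta^2)\,d\nu\lesssim\gamma+\hat\gamma+\beta.\tag{7}$$

*Step 3: the tests.* The functions $r_\theta^\beta$ at level $l$ are determined before batch $l$, and their squares are at most $\varepsilon^2\zeta^2$. If $\beta\ge\gamma+\hat\gamma$, then (7) gives $\int\mu_l((r_\theta^\beta)^2)\,d\nu\lesssim\lambda\varepsilon^2/m$. By Lemma 2.4, the sum over batch $l$ is then $O(\lambda\varepsilon^2)$ except with negligible probability, so $\beta$ qualifies.

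Thus $\beta_l\le2(\gamma+\hat\gamma)+2^{-L}$ for all $l$, except with negligible probability. Moreover
$$\nu(A\setminus A')+\int_{A'}q_\theta\,d\nu\le2\zeta^{-2}\sum_l\int(\Phi_l^{\beta_l}\wedge\zeta^2)\,d\nu.$$
With (7), this proves (a).

For (b), Lemma 2.4 shows that, except with negligible probability, for all $l$ and $\beta$,
$$me^{-2}\int r_\theta^\beta(y)^2d\nu\le2\sum_{\theta\in\text{batch }l}r_\theta^\beta(y)^2+2\lambda\varepsilon^2.$$
If $y\in B_l\setminus B_{l+1}$ and $\beta=\beta_l$, the sum is at most $2L\lambda\varepsilon^2$. If $y$ is discarded, then $r_\theta(y)=0$. □

### 6.3 Accuracy Bound for the Predictors

Each update increases the correlation between a public predictor and the sample. Privacy limits this correlation, so updates are rare.

**Lemma 6.3.** *The probability that some record $X_i$ is ever discarded or reaches tier $L+1$ is negligible.*

*Proof.* Let $N_k$ be $n$ times the $P$-measure of the points that ever reach tier $k$. Let $U_k$ be the number of rounds with $\sigma_k\ne0$. Since $\|s_{\theta,k}\|_P\le1$, the promotion rule gives $\varepsilon^2N_{k+1}\le U_k$.

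Consider the potential
$$V_k=\sum_ih_k(X_i)-nPh_k-\tfrac12\|h_k\|_P^2.$$
An update changes it by $\frac\alpha2\sigma_kD_k-\frac{\alpha^2}8\|s_{\theta,k}\|_P^2$. This is at least $\alpha^2/8$ when $\sigma_kD_k\ge\alpha/2$. In each round, a nonzero flag with $\sigma_kD_k<\alpha/2$ has probability at most $2e^{-\alpha/(2\tau)}=2e^{-L}$. The quantities $U_k$, $\|h_k\|_\infty$ and $|V_k|$ are always bounded by a polynomial in $nL/\delta$. So at the end of the run,
$$\frac{\alpha^2}8\,\mathbb EU_k\le\mathbb EV_k+\mathrm{negl}.$$

The function $h_k$ is determined by the transcript. It is supported on points that reached tier $k$, so $nP|h_k|\le\sqrt{N_k}\,\|h_k\|_P$. Lemmas 5.2 and 2.3 give
$$\mathbb EV_k\le\mathbb E\big[2\varepsilon\sqrt{N_k}\,\|h_k\|_P-\tfrac12\|h_k\|_P^2\big]+\mathrm{negl}\le2\varepsilon^2\,\mathbb EN_k+\mathrm{negl}.$$
Hence $\mathbb EN_{k+1}\le\frac12\mathbb EN_k+\mathrm{negl}$. Since $N_1=n$, the expectation $\mathbb EN_{L+1}$ is negligible.

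The discarded sets have total $P$-measure at most $L2^{-L}$. Apply Lemma 2.3 to the indicator of their union with tier $L+1$, and sum over the records. □

### 6.4 Accuracy Bound for $\mathcal M_\Gamma$

*Proof of Theorem 3.2(b).* Call a record *in play* if it is active, is not discarded, and has tier at most $L$. Let $\mathrm{err}(\theta)=\psi(\theta)-\sum_ig_\theta(X_i)$. A round draws from the law $\eta\propto\mathbf 1_Ae^{\mathrm{err}}\nu_X$. While all records are in play, (1) and $|\varphi(D)-D|\le2\alpha$ give
$$|\mathrm{err}(\theta)-\langle u_\theta,\xi\rangle|\le2L\alpha\sqrt{q_\theta}=4L^4\sqrt{q_\theta}\le\tfrac12\qquad\text{for all }\theta\in A.\tag{8}$$

*An auxiliary process.* Consider the process that draws from the law proportional to $\mathbf 1_Ae^{\chi(\mathrm{err})}\nu_X$ and is otherwise identical. Condition on $(\theta_0,X)$, and write $\nu=\nu_X$ and $\gamma=\gamma(\nu)$.

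In each stage, Lemma 6.2 applies to $\nu(\cdot|A)$, and $\gamma(\nu(\cdot|A))\le\gamma/\nu(A)$. Multiply its part (a) by $\nu(A)$ and sum over the stages. The plan used in the last stage, with parameter set $A_*$, satisfies
$$\mathbb E\,\nu(A_*^c)\lesssim L^{12}\gamma+\mathrm{negl},\qquad\mathbb E\int_{A_*}q_\theta\,d\nu\lesssim L^{11}\gamma+\mathrm{negl}.\tag{9}$$

Next apply Lemmas 6.2(b) and 2.4 to each $y=X_i$. Except with negligible probability, every stage with $\nu(A)\ge1/2$ adds $O(L^2\lambda\varepsilon^2)$ to the running sum of $r_\theta(X_i)^2$. For the first stage this holds deterministically. The total is $O(L^{-6}\varepsilon^2)$, which is below the limit $L^{-3}\varepsilon^2$. So the probability that some record becomes inactive is at most $2\,\mathbb E\,\nu(A_*^c)+\mathrm{negl}$.

*Coupling.* Couple the two processes maximally at each draw. Stop if they differ or if a record leaves play. Before stopping, (8) bounds the total variation distance between their next draws by a constant times
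$$\int e^{|\langle u_\theta,\xi\rangle|}\,\mathbf 1\{|\langle u_\theta,\xi\rangle|>\tfrac12\}\,\nu(d\theta|A).\tag{10}$$
The plan is fixed before $\xi$ is drawn. So $\langle u_\theta,\xi\rangle$ is a centered Gaussian with variance at most $L^4q_\theta\le L^{-5}$, and (10) has negligible expectation.

Now average over $(\theta_0,X)$. Inactive records were bounded in the auxiliary process, and Lemma 6.3 bounds the other ways of leaving play in the real one. Hence the coupling stops with probability $O(L^{12}\mathbb E\gamma)+\mathrm{negl}$.

If it does not stop, Lemma 2.1(b) and (8) show that the law $\eta_t$ of every round $t$ in the last stage satisfies
$$\mathcal H^2(\nu,\eta_t)\lesssim\nu(A_*^c)+\int_{A_*}\big(\langle u_\theta,\xi\rangle^2+L^8q_\theta\big)\,d\nu+\text{(10)}.$$
By (9) and Lemma 6.1, $\mathbb E\,\mathcal H^2(\Pi_X,\eta_t)\lesssim L^{19}\Xi$.

*From draws to a distribution.* Condition on $\theta_0$, and let $T$ be the transcript. The records are independent, so Lemma 5.2 bounds the mutual information:
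$$I(X;T)\le\sum_iI(X_i;T\mid X_{-i})\le n.$$
If round $t$ is chosen, the output is $\bar\eta_t=\mathbb E[\eta_t\mid T_{<t}]$. We have
$$\mathbb E\,\mathrm{KL}(\eta_t\|\bar\eta_t)=I(X;\theta_t\mid T_{<t}).$$
By the chain rule these terms sum to at most $n$. The last stage has at least $n/\delta$ rounds, so their average is at most $\delta$. The output therefore has expected squared Hellinger error $O(L^{19}\Xi)$.

*The private anchor.* Given $X$, the expected error is a $[0,1]$-valued function of the anchor. We have bounded its mean for an anchor with law $\Pi_X$. By Lemma 2.1(a), using $Q_X$ instead at most doubles that mean and adds $4(S_{\varepsilon,\delta}+n\delta)$. Since $\zeta^{-2}=L^{10}$, the error is $O\big(L^{29}(\Gamma_\varepsilon+S_{\varepsilon,\delta}+n\delta)\big)$. Lemma 5.2 gives the privacy guarantee. □

### 6.5 Accuracy Limit for Every Mechanism

We build a statistic from an arbitrary accurate release. It records how the value of one record changes the conditional law of the others, given the release.

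*Proof of Theorem 3.2(a).* We already know that $S_{\varepsilon,\delta}\le R_{\varepsilon,\delta}$. Let $\mathcal M$ be $(\varepsilon,\delta)$-DP with error $R$. Post-process its output to $Z=\mathbb E[\Pi_X\mid\mathcal M(X)]$. By convexity and the triangle inequality, $Z$ has error at most $4R$. It also has a positive density with respect to $\pi$. Define
$$D_\theta=\log\frac{d\Pi_X}{dZ}(\theta)-\log\frac{d\Pi_X}{dZ}(\theta_0).$$
This equals $\sum_if_\theta(X_i)$ plus a function of $(\theta,\theta_0,Z)$. Given $(X,Z)$, the parameter $\theta_0$ has law $\Pi_X$. So Lemma 2.1(b) gives $\mathbb E\int(1\wedge D_\theta^2)\,Z(d\theta)\lesssim R$. Put
$$\omega_\theta=\big(e^{\mathrm iD_\theta}-1,\ \mathbf 1\{|D_\theta|>1\}\big)\in\mathbb C\times\mathbb R,\qquad\text{so that }|\omega_\theta|^2\le5(1\wedge D_\theta^2).$$

*Step 1: isolating one record.* Let $J$ be an independent uniform index in $\{1,\dots,n\}$. Condition on $\mathcal F=(\theta_0,Z,J,X_{<J})$, and let $\mu$ be the conditional law of $Y=X_{>J}$. In the notation of Lemma 2.3, the pair $(X_J,Y)$ has conditional law $P(y)\Lambda(y,Y)\mu(Y)$. Define
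$$d(y)=\mu|\Lambda(y,\cdot)-\bar\Lambda(y,\cdot)|,\qquad m_\theta(y)=\mathbb E[\omega_\theta\mid\mathcal F,X_J=y],\qquad m_\theta^0=\mathbb E[\omega_\theta\mid\mathcal F],$$
and
$$\eta_\theta=\mathbb E\big[|\omega_\theta|^2\,\big|\,\mathcal F\big]+n\,\mathbb E\big[|m_\theta(X_J)-m_\theta^0|^2\,\big|\,\mathcal F\big]+nPd.$$
Given $(\theta_0,Z)$, reveal the records one at a time. The martingale increments of $\omega_\theta$ are orthogonal, so the mean of the second term is at most that of the first. With Lemma 2.3,
$$\mathbb E\int\eta_\theta\,Z(d\theta)\lesssim R+n\delta.\tag{11}$$

*Step 2: the statistic.* Let $\mu_y$ be the probability measure proportional to $\bar\Lambda(y,\cdot)\mu$. Its density with respect to $\mu$ lies in $[e^{-2\varepsilon},e^{2\varepsilon}]$. Hence
$$v(y)=\frac1{7\varepsilon}\Big(\frac{d\mu_y}{d\mu}-1\Big)\in L^2(\mu),\qquad\tilde v(y)=\bigoplus_{k\ge1}2^{-k/2}v(y)^{\otimes k}$$
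are statistics. They depend on $\mathcal F$ but not on $\theta$. We will show that
$$1\wedge\kappa_{\tilde v}(\theta)\lesssim\eta_\theta.\tag{12}$$
Fix $\theta$ and drop it from the notation. We may assume that $\eta$ is below a small absolute constant.

*Step 3: regular points.* Write $D=f(X_J)+G(Y)$, and let $\bar m(y)=\int\omega(y,Y)\,d\mu_y$. If $d(y)\le1/6$, the conditional probability of $X_J=y$ is at least $P(y)/5$. In that case $\mu_y$ is also within $O(d(y))$ in total variation of the law of $Y$ given $X_J=y$. The remaining points have $P$-measure at most $6Pd$. Since $\omega$ is bounded,
$$nP|\bar m-m^0|^2\lesssim\eta.\tag{13}$$

Call $y$ *regular* if $|\bar m(y)-m^0|\le1/100$. Regular points have $P$-measure at least $1/2$. Since $|m^0|\le\sqrt\eta$, they satisfy $|\bar m(y)|\le1/50$. The second coordinate of $\omega$ then gives
$$\mu(|f(y)+G|>1)\le e^2/50<1/2.$$
So any two regular points $y,y'$ share a value of $Y$ with $|f(y)+G|\le1$ and $|f(y')+G|\le1$. It follows that $|f(y)-f(y')|\le2$.

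Because $\bar\Lambda\ge1/e$, we have $(P\otimes\mu)|\omega|^2\lesssim\eta$. Hence there is a regular $y_0$ for which $U_0=e^{\mathrm i(f(y_0)+G)}-1$ satisfies $\mu|U_0|^2\lesssim\eta$.

*Step 4: taking logarithms.* Let $U=7U_0/(1+\mu U_0)$, so that $\|U\|_{L^2(\mu)}^2\lesssim\eta$. The first coordinate of $\bar m$ satisfies the exact identity
$$1+\bar m_1(y)=e^{\mathrm i(f(y)-f(y_0))}\,(1+\mu U_0)\,\big(1+\varepsilon\langle U,v(y)\rangle\big).$$
For regular $y$, the left side and the last two factors are within $1/2$ of $1$, and $|f(y)-f(y_0)|\le2$. We may therefore equate principal arguments, with no multiple of $2\pi$:
$$f(y)=\text{const}-\operatorname{Im}\log\big(1+\varepsilon\langle U,v(y)\rangle\big)+\big(\arg(1+\bar m_1(y))-\arg(1+m_1^0)\big).$$
Expanding the logarithm writes the middle term as $\varepsilon\langle u,\tilde v(y)\rangle$, where
$$u=\bigoplus_{k\ge1}\frac{(-1)^k\varepsilon^{k-1}2^{k/2}}k\operatorname{Im}U^{\otimes k},\qquad|u|^2\le\sum_{k\ge1}(2\|U\|^2)^k\lesssim\eta.$$
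Let $s=f-\text{const}-\varepsilon\langle u,\tilde v\rangle$. At regular points $|s|\lesssim|\bar m-m^0|$. At the other points $1\wedge s^2\le1\lesssim|\bar m-m^0|^2$. By (13), $[s]^2\lesssim\eta$, which proves (12).

Finally, Lemma 2.1(a) gives
$$\Gamma_\varepsilon\le2\,\mathbb E\int(1\wedge\kappa_{\tilde v})\,dZ+4\,\mathbb E\,\mathcal H^2(\Pi_X,Z).$$
By (11) and (12), the right side is $O(R+n\delta)$. □

## 7 EVALUATION ON VARIABLE SELECTION

We evaluate the theorem in a model where the useful statistic depends on the data. Each record has $N$ binary features, and exactly one feature is biased:
$$\mathcal X=\{-1,1\}^N,\qquad p_j(y)=2^{-N}(1+by_j),\qquad j\text{ uniform in }\{1,\dots,N\}.$$
Assume $n^{-1/2}\le b\le\varepsilon/50$, and put $b'=\operatorname{artanh}b$. The posterior is proportional to $e^{b'T_j}$, where $T_j=\sum_iX_{ij}$.

Changing one record changes the log-posterior by at most $4b'$. So $S_{\varepsilon,\delta}=0$, and the global Hellinger sensitivity is $O(b)$. Let $\mathrm{rk}$ be the rank of the true index $j_0$ when the $T_j$ are sorted in decreasing order, with ties broken at random.

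### 7.1 Computing the Defect

**Proposition 7.1.** *For every integer $k\ge1$,*
$$\Pr[\mathrm{rk}>1+\varepsilon^2/b^2]\ \lesssim\ \Gamma_\varepsilon\ \lesssim\ \Pr[\mathrm{rk}>k]+kb^2/\varepsilon^2.$$

*Proof.* We have $f_j(y)=b'(y_j-y_{j_0})$. The expected posterior mass outside the top $k$ indices is $\Pr[\mathrm{rk}>k]$.

For the upper bound, let $I$ consist of those $k$ indices and $j_0$, and take $v(y)=|I|^{-1/2}(y_j)_{j\in I}$. Every $j\in I$ has cost $O(kb^2/\varepsilon^2)$.

For the lower bound, fix $v$ and suppose that $j\ne j_0$ has a decomposition of cost below $1/100$. Its remainder $s$ has oscillation at most $1/2$, and $|s|\le1/10$ somewhere. So $|s|\le1$ everywhere, and $Ps^2\le1/(100n)\le b^2/100$. Multiply the decomposition by $y_j$ and average under $P$:
$$b\le\frac\varepsilon{10}\,|P(y_jv)|+\frac b{10}.$$
The functions $y_j$ with $j\ne j_0$ are orthonormal under $P$, so Bessel's inequality gives $\sum_{j\ne j_0}|P(y_jv)|^2\le1$. Hence at most $1+\varepsilon^2/b^2$ indices have cost below $1/100$. Their posterior mass is at most that of the same number of top indices. □

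### 7.2 A Phase Transition

**Corollary 7.2.** *Fix $\varepsilon$, $K>0$ and $a\in(0,1)$. Let $N=\lfloor n^K\rfloor$, $b^2=2a\log N/n$ and $\delta=n^{-2}$. As $n\to\infty$:*

- *if $K(1-a)<1$, then $R_{\varepsilon,\delta}\le n^{-c}$ for some $c=c(K,a)>0$;*
- *if $K(1-a)>1$, then $R_{\varepsilon,\delta}$ stays above a positive absolute constant.*

*Proof.* Fix a small $t>0$. By Hoeffding's inequality, $T_{j_0}$ lies in $(1\pm t)nb$ except with probability $2N^{-at^2}$.

In the first case, the expected number of other indices with $T_j\ge(1-t)nb$ is at most $N^{1-a(1-t)^2}$. This is at most $n^{1-2c'}$ for some $c'>0$. Apply Proposition 7.1 with $k=\lceil n^{1-c'}\rceil$ and Theorem 3.2(b), both at privacy level $(\varepsilon/2,\delta/2)$.

In the second case, each other $T_j$ independently exceeds $(1+t)nb$ with probability $N^{-a(1+t)^2+o(1)}$, by the moderate deviation estimate for the binomial law. So $\mathrm{rk}>n$ with probability tending to one. Since $1+\varepsilon^2/b^2\le n$ for large $n$, Proposition 7.1 and Theorem 3.2(a) finish the proof. □

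In both phases an exact posterior draw is private, and the global, local and smooth Hellinger sensitivities are all $O(\sqrt{\log n/n})$. A vanishing sensitivity therefore does not make a posterior releasable. Conversely, the number of parameters may be an arbitrarily large power of $n$ in the releasable phase.
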